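# Number and flatness of the conditional modes of the maximum of a curve with Brownian innovation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional density of the maximum of a random curve, a response that Mahiddine, Bouchentouf and Rabhi propose to forecast by the conditional mode in the single functional index model. Given the covariate, the curve is assumed to be a continuous mean curve plus a Brownian motion run on a deterministic, continuous, strictly increasing clock. We prove that if the mean curve has $k$ peaks, then the derivative of the density of the maximum has at most $2k-1$ zeros, counted with multiplicity, in the interior of the support. There are therefore at most $k$ modes there, each flat of order at most $2k$. Both bounds are sharp: every mean curve with $k$ peaks gives $k$ modes under some clock, and flatness of order $2k$ occurs for some curve with $k$ peaks. If the mean is a concave function of the clock, the density is strictly log-concave. The results are applied to the estimation of the conditional mode.

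*Keywords:* Conditional mode, Derivatives of conditional density, Single functional index, Maximum of Brownian motion, Unimodality, Log-concavity.

*2020 MSC:* 62G07, 60E05, 60J65, 62R10.

## 1 Introduction

The conditional mode is a standard predictor in functional statistics. Ferraty *et al.* [8] studied its kernel estimator, and Mahiddine *et al.* [16] treated it in the single functional index model of [9]. Their rates rest on two shape conditions: the mode is unique, and it is flat of a finite order $j$, meaning that the $j$-th derivative of the conditional density is the first that does not vanish there. The rate for the mode is then the $j$-th root of the rate for the density.

In their Section 5.3, the authors of [16] suggest using this predictor for the maximum of the next curve of a process. The law of such a response is determined by the law of the curve, so the shape conditions need to be checked. *How many modes can the maximum of a curve have, and how flat can they be?*

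General Gaussian theory does not settle this. Tsirelson [20] studied the existence and regularity of the density of a Gaussian supremum, and Vijaykumar [21] gives recent bounds on its size. Ehrhard's inequality [6] shows that $\Phi^{-1}\circ F$ is concave, where $F$ is the distribution function, but this allows several modes (see Section 5.3).

For Brownian motion, the density is known explicitly for a linear drift, and through Airy functions for a parabolic drift (Groeneboom [10], Janson *et al.* [11]). The related reflected process is analysed in [1] for a constant drift and in [14] for a drift linear in time. The closest shape theorems known to us concern times and not heights. Keilson [13] and Rösler [19] treat passage times of homogeneous diffusions. Balabdaoui and Wellner [3] proved that the *location* of the maximum of $W(t)-t^2$ has a log-concave density, and Zhang and Zhou [22] proved strong log-concavity. We know of no earlier bound on the number or the flatness of the modes of the *height* for a general drift.

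Our goal is to answer the question for continuous innovations with independent, nondegenerate Gaussian increments. The answer is governed by the number of peaks of the mean curve, which only has to be continuous. The method is Sturm's principle for zeros of solutions of the heat equation, as developed by Matano [17] and Angenent [2]. We apply it to $f'-2\lambda f$, where $f$ is the density of the maximum. Its boundary values have the sign of the slope of the mean curve minus $\lambda$.

Section 2 gives the notation and the model. Section 3 bounds the number of zeros and deduces unimodality and log-concavity. Section 4 shows that the bounds are attained. Section 5 contains applications, and examples showing that the assumption on the innovation matters. The lemmas are proved in the Appendix.

## 2 General notations and conditions

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $W$ for a standard Brownian motion, two-sided when needed. Let $X$ take values in a Hilbert space $\mathcal H$, and let $\theta\in\mathcal H$. The response is $Y=\max_{0\le t\le1}Z(t)$, where:

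**(B1)** $Z(t)=m(\langle X,\theta\rangle,t)+W(v(t))$, with $m$ continuous on $\mathbb R\times[0,1]$ and $W$ independent of $X$.

**(B2)** $v$ is a *clock*, that is, a continuous strictly increasing function from $[0,1]$ to $[0,\infty)$.

In forecasting, $X$ is the current curve and $Z$ is the next one. Fix $x\in\mathcal H$ and put $\mu=m(\langle x,\theta\rangle,\cdot)$. The conditional law of $Y$ is that of
$$\max_{0\le t\le 1}\{\mu(t)+W(v(t))\}.\tag{2.1}$$
Sections 3 and 4 concern (2.1), for an arbitrary $\mu\in C[0,1]$. We set $I=\mathbb R$ if $v(0)>0$, and $I=(\mu(0),\infty)$ if $v(0)=0$. In the second case the law may have an atom at $\mu(0)$. Its density on $I$ is denoted by $f=f(\theta,\cdot,x)$.

For a continuous function $g$ on an interval, the *number of peaks* $\mathrm{pk}(g)$ is the supremum of the integers $k\ge1$ for which there exist
$$p_1<q_1<p_2<\dots<q_{k-1}<p_k,\qquad g(q_i)<\min\{g(p_i),g(p_{i+1})\}.$$
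Thus endpoints may be peaks, and monotone or concave functions have one peak. We write $\mathrm{sc}(g)$ for the number of sign changes of $g$. For analytic $g$, we write $\mathcal Z(g)$ for its number of zeros counted with multiplicity.

A smooth solution of $g_t+\frac12g_{zz}=0$ is called *parabolic*. We use three standard facts.

**(P1)** A bounded Borel function with the mean value property for space-time Brownian motion on an open set is parabolic there [5]. Parabolic functions are analytic in $z$. If $g$ is parabolic near $[t,t+\delta]\times[z-\delta,z+\delta]$ and bounded by $B$ on this rectangle, then $|\partial_z^lg(t,z)|\le C(l,\delta)B$ [7, §2.3].

**(P2)** Suppose that $g_n\to g$ in the sense of distributions, all these functions being continuous. If $g$ takes given strict signs at finitely many increasing points, then for large $n$ so does $g_n$, at nearby points. This follows by testing against nonnegative bump functions.

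**(P3)** (Descartes–Laguerre rule [18, Part V], [12].) Let $\rho$ be piecewise continuous on $(0,\infty)$ and not almost everywhere zero, with a Laplace transform converging absolutely on $(0,\infty)$. Then this transform has at most as many positive zeros, counted with multiplicity, as $\rho$ has sign changes.

## 3 Critical points of the conditional density

### 3.1 Counting the zeros

**Theorem 3.1.** *Let $\mu\in C[0,1]$ and let $v$ be a clock. The law (2.1) has a positive real-analytic density $f$ on $I$. For every $\lambda\in\mathbb R$, on $I$,*
$$\mathcal Z(f'-2\lambda f)\le 2\,\mathrm{pk}(\mu-\lambda v)-1.\tag{3.1}$$

*Proof.* Put $t_*=v(0)$, $T=v(1)$ and $b=\mu\circ v^{-1}$ on $[t_*,T]$. For $t<T$ define
$$U(t,z)=P\big(W_s-W_t+b(s)\le z\ \text{ for all } s\in[\max(t,t_*),T]\big).\tag{3.2}$$
The distribution function of (2.1) is $U(0,\cdot)$. The proof rests on four lemmas.

**Lemma 3.1.** *The function $U$ is parabolic on the open set*
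$$D=\{(t,z):t<t_*\}\cup\{(t,z):t_*\le t<T,\ z>b(t)\}.$$

**Lemma 3.2.** *Let $\beta\in C^\infty[0,\infty)$ satisfy $\beta'=-\kappa$ on some half-line $[T_1,\infty)$, with $\kappa>|\lambda|$. Then $\sup_{s\ge0}\{W_s+\beta(s)\}$ has a smooth density $h$ on $(\beta(0),\infty)$, and*
$$\mathrm{sc}(h'-2\lambda h)\le\mathrm{sc}(\beta'-\lambda).$$

**Lemma 3.3.** *For every continuous $\mu$ and every clock $v$, we have $\mathrm{sc}(f'-2\lambda f)\le2\,\mathrm{pk}(\mu-\lambda v)-1$ on $I$.*

**Lemma 3.4.** *Let $g$ be parabolic near $(0,y_0)$, and let $g(0,\cdot)$ have a zero of exact order $r$ at $y_0$. For small $\varepsilon>0$, the function $g(\varepsilon^2,\cdot)$ has at least $r$ sign changes within distance $O(\varepsilon)$ of $y_0$.*

By Lemma 3.1 and (P1), $f=U_z(0,\cdot)$ is analytic on $I$. It is not identically zero, because (2.1) is unbounded above. Since $U_z\ge0$ on $D$, Lemma 3.4 shows that $f$ has no zero.

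Let $g=U_{zz}-2\lambda U_z$, which is parabolic on $D$. The function $g(0,\cdot)=f'-2\lambda f$ is not identically zero. Otherwise $f$ would be an exponential, whereas the upper tail of (2.1) has a Gaussian bound.

Take finitely many zeros of $g(0,\cdot)$, of total multiplicity $N$. By Lemma 3.4, $g(\varepsilon^2,\cdot)$ has at least $N$ sign changes for small $\varepsilon$. Now $U(\varepsilon^2,\cdot)$ is again the distribution function of a maximum of the form (2.1). Its clock is shifted by $\varepsilon^2$, and its mean curve is $\mu$, possibly restricted to a subinterval. Restriction creates no peaks. Lemma 3.3 therefore gives $N\le2\,\mathrm{pk}(\mu-\lambda v)-1$. □

### 3.2 Modes, unimodality and log-concavity

At a critical point $y\in I$ of $f$, let $j(y)=\min\{l\ge1:f^{(l)}(y)\ne0\}$ be the order of flatness.

**Corollary 3.1.** *If $\mathrm{pk}(\mu)=k<\infty$, then*
$$\sum_{y\in I:\ f'(y)=0}\big(j(y)-1\big)\le2k-1\qquad\text{and}\qquad\mathrm{pk}(f)\le k.$$
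*In particular, $f$ has at most $k$ local maxima in $I$, each flat of order at most $2k$. If $k=1$, the law (2.1) is unimodal. If moreover $v(0)>0$, then $f$ has exactly one critical point, and $f''<0$ there.*

*Proof.* The first inequality is (3.1) with $\lambda=0$.

If $f$ had $k+1$ peaks, then $f'$ would take the $2k$ signs $-,+,\dots,-,+$ in this order. It would be negative further to the right, since $f$ is positive and integrable. This gives $2k$ zeros, a contradiction.

If $v(0)>0$, then $f$ is a Gaussian convolution and tends to zero at $\pm\infty$. It thus has a maximum, which for $k=1$ is the only zero of $f'$ and is a simple zero. If $v(0)=0$, replace $v$ by $v+\delta$ and let $\delta\downarrow0$; unimodality is preserved by weak limits [4]. □

**Corollary 3.2.** *If $\mu\circ v^{-1}$ is concave, the law (2.1) has no atom and $(\log f)''<0$ on $I$.*

*Proof.* Here $\mathrm{pk}(\mu-\lambda v)=1$ for all $\lambda$. Given $y_0\in I$, choose $2\lambda=f'(y_0)/f(y_0)$. The function $f'-2\lambda f=f\cdot((\log f)'-2\lambda)$ vanishes at $y_0$, and by (3.1) the zero is simple. Hence $(\log f)''$ never vanishes. It cannot be positive, because of the Gaussian tail bound.

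If $v(0)=0$, concavity gives $b(s)\ge b(0)-Cs$. The maximum therefore exceeds $b(0)$ almost surely. □

## 4 Sharpness of the bounds

The number of peaks of $\mu$ does not depend on the clock. The first part of the next theorem shows that it is exactly the largest number of modes that $\mu$ can produce. The second part shows that the $2k-1$ zeros can be placed and merged freely on the positive half-line.

**Theorem 4.1.**

(i) *For every $\mu\in C[0,1]$ and every positive integer $k\le\mathrm{pk}(\mu)$, there is a clock with $v(0)>0$ for which $f$ has at least $k$ local maxima. Consequently $\sup_v\mathrm{pk}(f)=\mathrm{pk}(\mu)$.*

(ii) *Let $0<y_1<\dots<y_d$, and let $r_1,\dots,r_d$ be positive integers with sum $2k-1$. There exist a piecewise linear $\mu$ with $k$ peaks and an affine clock with $v(0)>0$ such that the zeros of $f'$ are exactly the $y_i$, with multiplicities $r_i$. In particular, $f$ can have a unique mode that is flat of order $2k$.*

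*Proof.* Both parts use a linearization for large noise. For $A>0$, $\nu\in C[0,A]$ and $\varepsilon>0$, put $L=A+\varepsilon^{-2}$. Let $f_{\varepsilon,\nu}$ be the density of
$$Y_{\varepsilon,\nu}=\max_{0\le s\le L}\{W_{s+\varepsilon^3}+\varepsilon\nu(s\wedge A)\}.$$
For $y>0$ set $\tau_y=\inf\{s\ge0:W_s>y\}$ and $G_\nu(y)=E\,\nu(\tau_y\wedge A)$.

**Lemma 4.1.** *The function $G_\nu$ is smooth on $(0,\infty)$. If $\varepsilon_n\downarrow0$ and $\nu_n\to\nu$ uniformly, then for every $l\ge1$,*
$$\sqrt{\pi/2}\;\varepsilon_n^{-2}f^{(l)}_{\varepsilon_n,\nu_n}\longrightarrow-G_\nu^{(l+1)}$$
*locally uniformly on $(0,\infty)$.*

Since $P(\tau_y>t)=2\Phi(y/\sqrt t)-1$, we also have
$$-\partial_y^2P(\tau_y>t)=2y\,t^{-3/2}\varphi(y/\sqrt t).\tag{4.1}$$

*Part (i).* We may assume $k\ge2$. Put $N=2k-2$, and denote by $s_0<\dots<s_N$ points $p_1,q_1,\dots,p_k$ as in the definition of $\mathrm{pk}(\mu)$. Moving $s_N$ to the right if necessary, we may assume that $\mu\le\mu(s_N)$ on $[s_N,1]$. The increment $\Delta_i=\mu(s_i)-\mu(s_{i-1})$ has sign $(-1)^i$.

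For $R>1$ let $t_i=R^{2i}$ for $1\le i\le N$, with $t_0=0$ and $t_{N+1}=A=t_N+1$. Define
$$G_*(y)=\mu(s_0)+\sum_{l=1}^N\Delta_lP(\tau_y>t_l).$$
By (4.1), for $1\le i\le N$,
$$-\tfrac12R^{2i}G_*''(R^i)=\sum_{l=1}^N\Delta_lR^{3(i-l)}\varphi(R^{i-l})\longrightarrow\Delta_i\varphi(1)\qquad(R\to\infty).$$
Fix $R$ so large that $-G_*''$ takes the $N$ signs $-,+,\dots,-,+$ in order.

Choose increasing homeomorphisms $w_n:[0,A]\to[0,s_N]$ converging to $s_i$ on each $(t_i,t_{i+1})$. Then $G_{\mu\circ w_n}\to G_*$ pointwise and boundedly. By (P2), $-G_\nu''$ takes the same signs for $\nu=\mu\circ w$, where $w=w_n$ and $n$ is large. By Lemma 4.1, so does $f'_{\varepsilon,\nu}$ for some small $\varepsilon$, which we fix.

It remains to produce a clock. Let
$$\omega_n(s)=(1-n^{-1})\,w(s\wedge A)+\frac{s_Ns}{nL},\qquad0\le s\le L.$$
If $s_N<1$, extend $\omega_n$ so that it maps $[L,L+1/n]$ linearly onto $[s_N,1]$. Then $\omega_n$ is an increasing homeomorphism onto $[0,1]$. Since $\mu\le\mu(s_N)$ on $[s_N,1]$,
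$$\max_s\{W_{s+\varepsilon^3}+\varepsilon\mu(\omega_n(s))\}\longrightarrow Y_{\varepsilon,\nu}\quad\text{almost surely.}$$
By Brownian scaling, the left side divided by $\varepsilon$ has the law (2.1) with the clock $v=\varepsilon^{-2}(\varepsilon^3+\omega_n^{-1})$. By (P2), for large $n$ the derivative of its density takes the $N$ alternating signs. This density vanishes at $\pm\infty$, so it has at least $k$ local maxima. The last assertion of (i) follows from Corollary 3.1.

*Part (ii).* Take $A=2k$. For $a\in\mathbb R^{2k}$, let $\nu_a$ be continuous, with $\nu_a(0)=0$ and slope $a_i$ on $[i-1,i]$. Then $G_{\nu_a}(y)=\int_0^AP(\tau_y>t)\nu_a'(t)\,dt$, so
$$-G_{\nu_a}''=\sum_{i=1}^{2k}a_i\Psi_i,\qquad\Psi_i(y)=2y\int_{i-1}^it^{-3/2}\varphi(y/\sqrt t)\,dt.$$
After division by $y$, this is a Laplace transform in the variables $y^2$ and $1/(2t)$. By (P3), for $a\ne0$ its number of positive zeros, counted with multiplicity, is at most the number of sign changes of $a$.

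For a smooth function $g$, let
$$\Lambda g=\big(g^{(l)}(y_i)\big)_{1\le i\le d,\ 0\le l<r_i}\in\mathbb R^{2k-1}.$$
A vector with $a_{2k}=0$ has at most $2k-2$ sign changes. Hence the linear map
$$B:(a_1,\dots,a_{2k-1})\mapsto\Lambda\sum_{i<2k}a_i\Psi_i$$
is injective, and so invertible.

Fix $a_{2k}=-1$, and identify $a$ with its first $2k-1$ coordinates. There is a unique $a^*$ with $\Lambda\sum_{i\le2k}a_i^*\Psi_i=0$. By (P3), its $2k$ coordinates have the strict signs $+,-,\dots,+,-$. Choose a closed ball $\mathcal B$ centred at $a^*$ on which these signs persist.

The map $H_\varepsilon(a)=\sqrt{\pi/2}\,\varepsilon^{-2}\Lambda f'_{\varepsilon,\nu_a}$ is continuous, because $f_{\varepsilon,\nu_a}$ is the Gaussian convolution of a law that depends continuously on $a$. By Lemma 4.1 and compactness, $H_\varepsilon(a)\to B(a-a^*)$ uniformly on $\mathcal B$. For small $\varepsilon$, the map $a\mapsto a-B^{-1}H_\varepsilon(a)$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives $a\in\mathcal B$ with $H_\varepsilon(a)=0$.

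Set $\mu(t)=\varepsilon\nu_a((Lt)\wedge A)$ and $v(t)=\varepsilon^3+Lt$. Then $\mathrm{pk}(\mu)=k$, and $f'$ vanishes to order at least $r_i$ at $y_i$. Theorem 3.1 excludes further zeros and higher orders. □

## 5 Applications

### 5.1 The conditional mode in the single functional index model

We use two further conditions.

**(B3)** $v(0)>0$, and $\langle x,\theta\rangle$ lies in a compact interval $J$ for all $x$ in a set $\mathcal S_{\mathcal H}$. For all $u\in J$, $\mathrm{pk}(m(u,\cdot))\le k<\infty$.

**(B4)** $\mathcal S_{\mathbb R}$ is a compact interval containing a global maximizer of $f(\theta,\cdot,x)$ for each $x\in\mathcal S_{\mathcal H}$.

Let $\widehat f$ be any estimator of the conditional density that is continuous in $y$. Let $\widehat M_\theta(x)$ maximize $\widehat f(\theta,\cdot,x)$ over $\mathcal S_{\mathbb R}$, and put
$$\eta=\sup_{x\in\mathcal S_{\mathcal H}}\sup_{y\in\mathcal S_{\mathbb R}}|\widehat f(\theta,y,x)-f(\theta,y,x)|.$$
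Write $\mathcal M_\theta(x)$ for the set of local maxima of $f(\theta,\cdot,x)$. It has at most $k$ points.

**Theorem 5.1.** *Under (B1)–(B4), there are constants $C,\eta_0>0$, not depending on $\widehat f$, such that $\eta<\eta_0$ implies*
$$\sup_{x\in\mathcal S_{\mathcal H}}\operatorname{dist}\big(\widehat M_\theta(x),\mathcal M_\theta(x)\big)\le C\eta^{1/(2k)}.\tag{5.1}$$
*If $k=1$, the mode $M_\theta(x)$ is unique. In that case, for some $c,r_0>0$ and all $x\in\mathcal S_{\mathcal H}$, $y\in\mathcal S_{\mathbb R}$,*
$$f^{(2)}(\theta,M_\theta(x),x)\le-c,\qquad f(\theta,M_\theta(x),x)-f(\theta,y,x)\ge c\min(|y-M_\theta(x)|,r_0)^2.$$

*Proof.* Let $f_u$ be the conditional density when $\langle x,\theta\rangle=u$. It is the convolution of $N(0,v(0))$ with the law of $\max_t\{m(u,t)+W(v(t))-W(v(0))\}$. Hence, for every $l\ge0$,
$$|f_u^{(l)}(y)-f_{u'}^{(l)}(y')|\le C_l\big(\|m(u,\cdot)-m(u',\cdot)\|_\infty+|y-y'|\big).\tag{5.2}$$

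Put $S'=\mathcal S_{\mathbb R}+[-1,1]$. By Corollary 3.1, at each point of $J\times S'$ one of $f_u',\dots,f_u^{(2k)}$ is nonzero. By (5.2) and compactness, there are $c_1>0$ and $r_0\in(0,1]$ with the following property. For each $u\in J$ and each interval $Q\subset S'$ of length $r\le r_0$, some $l\in\{1,\dots,2k\}$ satisfies $|f_u^{(l)}|\ge c_1$ on $Q$. The $l$-th finite difference with step $r/l$ then gives
$$\operatorname{osc}_Qf_u\ge2^{1-l}c_1(r/l)^l\ge c_2r^{2k}.\tag{5.3}$$

By (B4), $f_u(\widehat M_\theta(x))\ge\max f_u-2\eta$. If $\widehat M_\theta(x)$ is not a local maximum, move from it in a direction of increase of $f_u$ until the first local maximum, at distance $\delta$. The oscillation of $f_u$ along the way is at most $2\eta$. Applying (5.3) to the initial segment gives $c_2\min(\delta,r_0)^{2k}\le2\eta$. This proves (5.1), with $\eta_0=c_2r_0^{2k}/2$.

For $k=1$, the density is monotone on each side of the mode, so (5.3) gives the last inequality. On an interval containing the mode we must have $l=2$, which gives the bound on $f^{(2)}$. □

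**Remark 5.1.** For single-peaked mean curves, Theorem 5.1 verifies the uniqueness condition (A6) of [16, §5.1], and the flatness condition (A7), read at the mode, with $j=2$. If $u\mapsto m(u,\cdot)$ is Hölder continuous in the supremum norm, (5.2) gives their smoothness condition (A5) at the true index, for every derivative.

Any almost complete rate for $\eta$, such as the one stated in [16, Theorem 4.4], passes to the mode through (5.1). The exponent $1/(2k)$ cannot be improved in this deterministic inequality. To see this, take the flat mode of Theorem 4.1(ii) and add a bump of height $\eta$ at a distance of order $\eta^{1/(2k)}$. We make no minimax claim.

### 5.2 Brownian motion with concave drift

**Corollary 5.1.** *Let $b$ be continuous and concave on $[0,\infty)$, with $\sup_{t\ge0}\{W_t+b(t)\}<\infty$ almost surely. Then both*
$$\sup_{t\ge0}\{W_t+b(t)\}\qquad\text{and}\qquad\sup_{t\in\mathbb R}\{W_t+b(|t|)\}$$
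*have log-concave densities. In particular, this holds for the maximum of $W_t-t^2$ studied in [10, 11].*

*Proof.* Apply Corollary 3.2 on $[0,T]$ and let $T\to\infty$. A nondegenerate weak limit of log-concave laws has a log-concave density $h$, and its distribution function $H$ is also log-concave [4]. The two-sided supremum is the larger of two independent copies, so its density is $2Hh$. □

Similarly, consider Brownian motion with a continuous time-dependent drift $c(t)$, started and reflected at zero. Its law at time $T$ is that of $\max_{s\le T}\{W_s+\int_0^sc(T-r)\,dr\}$. Its density is therefore log-concave whenever $c$ is nondecreasing.

### 5.3 Other Gaussian innovations

The assumption of independent increments cannot simply be dropped.

1. Let $Z(t)=t+(1+t)\xi$, with $\xi$ standard normal. The mean is linear and $Y=\max(\xi,1+2\xi)$. The density is $\varphi(y)$ for $y<-1$ and $\frac12\varphi((y-1)/2)$ for $y>-1$. It has modes at $-1$ and $1$.

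2. Let $Z(t)=t^n/4+B^0(t)$, with $B^0$ a Brownian bridge. As $n\to\infty$, $Y$ converges to $\max(1/4,\max B^0)$. The limit has an atom at $1/4$, and its density $4ye^{-2y^2}$ increases on $(1/4,1/2)$, so it is not unimodal. Hence $Y$ is not unimodal for large $n$, although the mean is increasing.

We do not know whether Corollary 3.2 has an analogue for the Brownian bridge.

## 6 Appendix

**Proof of Lemma 3.1.** The value $U(t,z)$ is the probability that the path $s\mapsto z-(W_s-W_t)$ stays at or above $b$ on $[\max(t,t_*),T]$. Take a rectangle whose closure lies in $D$. The constraint cannot be violated before the space-time path leaves this rectangle. The strong Markov property at the exit time gives the mean value property, and (P1) applies. □

**Proof of Lemma 3.2.** We may take $T_1>0$. For $\xi\ge0$ put
$$u(t,\xi)=P\Big(\sup_{s\ge t}\{W_s-W_t+\beta(s)-\beta(t)\}\le\xi\Big).$$
For $t\ge T_1$ we have $u(t,\xi)=1-e^{-2\kappa\xi}$. Consider, on $[0,T_1]\times[0,\infty)$, the problem
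$$u_t+\tfrac12u_{\xi\xi}-\beta'(t)u_\xi=0,\qquad u(t,0)=0,\qquad u(T_1,\xi)=1-e^{-2\kappa\xi}.\tag{6.1}$$
The coefficients are smooth and bounded. The compatibility conditions of every order hold, because the terminal datum is a stationary solution for $t\ge T_1$. Hence (6.1) has a solution that is smooth up to the boundary, with bounded derivatives of every order [15, Ch. IV, Theorem 5.2]. By Itô's formula, this solution is $u$. In particular $u_\xi\ge0$ and $h(y)=u_\xi(0,y-\beta(0))$.

The function $g=u_{\xi\xi}-2\lambda u_\xi$ solves the same differential equation. Since $u_t(t,0)=0$, the equation gives $u_{\xi\xi}(t,0)=2\beta'(t)u_\xi(t,0)$. Thus
$$g(t,0)=2(\beta'(t)-\lambda)\,u_\xi(t,0),\qquad g(T_1,\xi)=-4\kappa(\kappa+\lambda)e^{-2\kappa\xi}<0.\tag{6.2}$$

*Paths of constant sign.* Suppose that $\xi>0$ and $g(0,\xi)\neq0$. Let $V_s=\xi-W_s-\beta(s)+\beta(0)$, and let $\sigma$ be the smaller of $T_1$ and the first zero of $V$. The process $g(s,V_s)$ is a bounded martingale up to $\sigma$. Stop it at its first zero, or at $\sigma$ if there is none. The stopped value has mean $g(0,\xi)\ne0$, so with positive probability the process does not vanish on $[0,\sigma]$.

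There is therefore a continuous path $\gamma:[0,\sigma]\to[0,\infty)$ starting at $\xi$, along which $g$ has a constant strict sign, and such that $\gamma(\sigma)=0$ or $\sigma=T_1$. In both cases, (6.2) shows that this sign is the sign of $\beta'(\sigma)-\lambda$.

*Ordering.* Let $g(0,\cdot)$ have alternating strict signs at $0<\xi_0<\dots<\xi_N$. Choose such paths $\gamma_i$, with end times $\sigma_i$. Consecutive paths carry opposite signs and cannot meet. Hence $\gamma_i<\gamma_{i+1}$ on their common domain.

If $\sigma_{i+1}\le\sigma_i$, then $\gamma_{i+1}(\sigma_{i+1})>0$, which forces $\sigma_{i+1}=\sigma_i=T_1$. Both signs would then be negative, a contradiction. So $\sigma_0<\dots<\sigma_N$, and $\beta'-\lambda$ alternates in sign at these times. □

**Proof of Lemma 3.3.** Let $k=\mathrm{pk}(\mu-\lambda v)$, which we may assume finite. It is also the number of peaks of $b(s)-\lambda s$ on $[t_*,T]$.

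For $n>|\lambda|$, let $P_n$ be the polygon interpolating $b$ at $n+1$ equally spaced points of $[t_*,T]$. Continue it with slope $n$ to the left of $t_*$ and with slope $-n$ to the right of $T$. The sequence of slopes minus $\lambda$ begins with $+$ and ends with $-$, so it has an odd number of sign changes. If it had at least $2k+1$, the interior slopes would show the pattern $-,+$ at least $k$ times in succession. Then $b(s)-\lambda s$ would have at least $k+1$ peaks. So there are at most $2k-1$ sign changes.

Let $\beta_n$ be the convolution of $P_n$ with a smooth probability kernel of compact support. Choose its radius smaller than half the mesh, and so small that $\|\beta_n-P_n\|_\infty\le1/n$. Then $\beta_n'$ passes monotonically from each slope to the next, and $\mathrm{sc}(\beta_n'-\lambda)\le2k-1$.

Almost surely,
$$\sup_{s\ge0}\{W_s+\beta_n(s)\}\longrightarrow\max_{t_*\le s\le T}\{W_s+b(s)\}.$$
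Indeed, $\beta_n\to b$ uniformly on $[t_*,T]$, and the steep outer pieces contribute only the endpoint values in the limit. Also $\beta_n(0)\to\inf I$.

The corresponding densities $h_n$ therefore satisfy $h_n'-2\lambda h_n\to f'-2\lambda f$ in the sense of distributions on $I$. Lemma 3.2 and (P2) complete the proof. □

**Proof of Lemma 3.4.** We have $\partial_t^i\partial_z^lg=(-\frac12)^i\partial_z^{2i+l}g$. Taylor's formula gives, locally uniformly in $\xi$,
$$\varepsilon^{-r}g(\varepsilon^2,y_0+\varepsilon\xi)\longrightarrow\partial_z^rg(0,y_0)\sum_{2i+l=r}\frac{(-\frac12)^i\xi^l}{i!\,l!}=\frac{\partial_z^rg(0,y_0)}{r!}\,\mathrm{He}_r(\xi).$$
The Hermite polynomial $\mathrm{He}_r$ has $r$ simple real zeros, which proves the lemma. This is the classical local argument; see [2]. □

**Proof of Lemma 4.1.** We drop the index $n$ from $\varepsilon_n$, and note that the $\nu_n$ are uniformly bounded. Define $U$ by (3.2), with $t_*=0$, $T=L$ and $b(s)=\varepsilon\nu_n(s\wedge A)$. The distribution function of $Y_{\varepsilon,\nu_n}$ is $U(-\varepsilon^3,\cdot)$.

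Let $0\le t\le A/2$, and let $z$ range over a compact subset of $(0,\infty)$. For large $n$ we have $z>\varepsilon\|\nu_n\|_\infty$. Put
$$\tau=\inf\{s\ge t:W_s-W_t+b(s)>z\},\qquad K=z-(W_A-W_t)-b(A).$$
The drift is constant after time $A$. The Markov property and the reflection principle give
$$U(t,z)=E\big[2\Phi(\varepsilon K)-1;\ \tau>A\big].$$
Since $|\sqrt{\pi/2}\,(2\Phi(\xi)-1)-\xi|\le|\xi|^3/6$, it follows that
$$\sqrt{\pi/2}\;U(t,z)=\varepsilon E[K;\tau>A]+O(\varepsilon^3).$$
Optional stopping of $z-(W_s-W_t)$ at $\tau\wedge A$ yields
$$z=E[K;\tau>A]+\varepsilon E\,\nu_n(\tau\wedge A).$$
Combining the last two identities, we obtain, uniformly in $(t,z)$,
$$\Gamma_n(t,z):=\frac z\varepsilon-\sqrt{\frac\pi2}\,\frac{U(t,z)}{\varepsilon^2}=E\,\nu_n(\tau\wedge A)+O(\varepsilon).$$

The functions $\Gamma_n$ are thus parabolic and uniformly bounded on this region. At $t=0$, the time $\tau$ lies between $\tau_{z-\varepsilon\|\nu_n\|_\infty}$ and $\tau_{z+\varepsilon\|\nu_n\|_\infty}$. These converge almost surely to $\tau_z$, so $\Gamma_n(0,z)\to G_\nu(z)$. By (P1) and the Arzelà–Ascoli theorem, $G_\nu$ is smooth and all $z$-derivatives of $\Gamma_n(0,\cdot)$ converge locally uniformly.

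Finally, $U$ is bounded by $1$ and is parabolic in a fixed neighbourhood of each point $(0,y)$ with $y>0$. By (P1) and the heat equation,
$$f^{(l)}_{\varepsilon,\nu_n}(y)=\partial_z^{l+1}U(-\varepsilon^3,y)=\partial_z^{l+1}U(0,y)+O(\varepsilon^3).$$
For $l\ge1$ we have $\sqrt{\pi/2}\,\varepsilon^{-2}\partial_z^{l+1}U=-\partial_z^{l+1}\Gamma_n$, and the result follows. □
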